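# Limits on Computing the $l_1$-Penalized Likelihood Wavelet Estimate of a Poisson Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian noise, the $l_1$-penalized likelihood estimate in an orthonormal wavelet basis costs two wavelet transforms. We show that Poisson images can be much harder. The setting is a separable periodic basis built on any compactly supported orthonormal wavelet other than Haar, with small prescribed smoothing parameters and high counts. We construct $N$-pixel intensities of contrast $O(N)$ on which every algorithm passing $B$-bit numbers through the wavelet pyramid needs at least of order $N^{1/4}/\sqrt B$ passes, even to compute the estimate to within the noise level. The exponent $1/4$ is optimal when the signs of the estimated coefficients, and the counts up to a factor two, are known beforehand. With larger but polynomially bounded counts, computing the estimate by any method solves polynomially bounded dense linear programs of dimension nearly $\sqrt N$. For signals and for Haar images, nearly linear time suffices.

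**Key Words:** Computational complexity; Image denoising; Linear programming; Penalized likelihood; Pyramid algorithm.

## 1. INTRODUCTION

Sardy, Antoniadis, and Tseng (2004) extended the Waveshrink estimator of Donoho and Johnstone (1994) to non-Gaussian data by adding an $l_1$ wavelet penalty to the negative log-likelihood. Their main application was a Poisson image with the identity link. The closed form of Waveshrink is lost in this extension, so they used an interior point method with conjugate gradient steps, each built on the pyramid algorithm of Mallat (1989). They reported that these steps can become very numerous, and they left the complexity of the method undetermined.

Other solvers have followed, including those of Figueiredo and Bioucas-Dias (2010) and Harmany, Marcia, and Willett (2012). Multilevel schemes have been developed for related problems (Tolah, Español, and Kilmer 2026). Since the basis is orthonormal and the likelihood is separable, one might hope that a good enough solver needs only a polylogarithmic number of transforms. The lower bounds for black-box optimization (Nemirovski and Yudin 1983) and for matrix-vector algorithms (Dereziński, Epperly, and Meyer 2026) do not exclude this. They let an adversary choose an unknown function or matrix, whereas here the matrix is one fixed, known wavelet transform.

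This article gives two obstructions. Both apply to images with high counts and small prescribed smoothing parameters, for every compactly supported orthonormal wavelet except Haar.

- The first is unconditional. Up to a factor depending on the word length, $N^{1/4}$ passes through the pyramid are necessary, whatever is computed at its nodes.
- The second applies to all algorithms. A nearly linear time solver would solve polynomially bounded dense linear programs in time nearly linear in their size.

We know of no earlier lower bound of either kind for this estimator. Our contribution is the construction of the images, and the surrounding techniques have precedents. The order $N^{1/4}$ arises for data movement on pyramid computers (Miller and Stout 1987), and we adapt the moving cut argument of Peleg and Rubinovich (2000) and Das Sarma et al. (2012). Linear programs have been embedded in two-commodity flows (Itai 1978; Ding, Kyng, and Zhang 2022) and in relaxations of labeling problems (Průša and Werner 2015). Those reductions design a graph and its costs or capacities. Here only the counts can be chosen.

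Section 2 fixes the notation and the model of computation. Section 3 bounds the number of passes from below and above, and Section 4 treats arbitrary algorithms. Section 5 presents the construction behind both obstructions. Section 6 discusses what remains open, and the appendixes complete the proofs.

## 2. THE ESTIMATOR AND ITS COST

### 2.1 Penalized Poisson Likelihood

Let $n=2^J$ and $N=n^2$. Pixels are indexed by $i=(i_1,i_2)\in\mathbb Z_n^2$, and a row is the set of pixels with a given $i_2$. The real filter $h_0,\dots,h_{L-1}$ has even length and satisfies
$$h_0h_{L-1}\ne0,\qquad \sum_kh_k=\sqrt2,\qquad \sum_kh_kh_{k+2l}=\delta_{l0}.$$
Put $g_k=(-1)^kh_{L-1-k}$. We call the filter *non-Haar* if it has more than two nonzero taps. This covers all compactly supported orthonormal wavelets other than Haar, and in particular the symmlets.

Let $\psi_p$ denote the fine-scale vectors of the separable periodic wavelet basis. They are orthonormal, and orthogonal to constants. Those of the finest level are
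$$f(i_1-k)\,\tilde f(i_2-\tilde k),\qquad k,\tilde k\text{ even},\quad (f,\tilde f)\in\{(g,h),(h,g),(g,g)\}.$$
For positive counts $s$, the estimate $\hat\mu$ minimizes over $\mu>0$
$$F(\mu)=\sum_i(\mu_i-s_i\log\mu_i)+\sum_p\lambda_p|\psi_p'\mu|. \tag{2.1}$$

The smoothing parameters $\lambda_p\ge0$ are given in advance and equal $\lambda>0$ at the finest level. We assume throughout that
$$\sum_p\lambda_p|\psi_p(i)|\le 1/2\quad\text{for every }i. \tag{2.2}$$
A pixel meets at most $3L^2J$ wavelets, so by Cauchy–Schwarz (2.2) holds if all $\lambda_p\le1/(4L\sqrt J)$.

Write $\hat\gamma_p=\psi_p'\hat\mu$. The Karush–Kuhn–Tucker conditions are
$$s_i/\hat\mu_i=1+\sum_p\lambda_p\hat\xi_p\psi_p(i),\qquad |\hat\xi_p|\le1,\qquad \hat\xi_p\hat\gamma_p=|\hat\gamma_p|. \tag{2.3}$$
In particular, $2s_i/3\le\hat\mu_i\le2s_i$.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_s^2=\sum_iu_i^2/s_i$, and $u_\Omega$ for the image $u$ set to zero outside $\Omega$. An output $\tilde\mu$ is *accurate* if
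$$\|\tilde\mu-\hat\mu\|_s^2\le N.$$
This is a weak requirement, since it allows a numerical error of one noise standard deviation at every pixel. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on the filter and may change between occurrences.

### 2.2 Sweep Algorithms

Place a node at each dyadic square of side $2^j$, $0\le j\le J$, and call $j$ its height. A node of height $j$ is linked to the nodes of heights $j-1$, $j$ and $j+1$ whose lower left corners are within $2L\,2^j$ of its own in each coordinate, modulo $n$.

A *sweep* visits the heights $0,1,\dots,J$ and then $J,\dots,1,0$. When its height is visited, a node sends a $B$-bit message along each of its links. Messages are arbitrary functions of what the sender knows. Nodes have unlimited memory and computing power. They know the filter, $n$ and the $\lambda_p$, and they share random numbers. Pixel $i$ starts with $s_i$ and must end with $\tilde\mu_i$.

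One sweep performs a forward and an inverse transform, with any coefficientwise operation in between. One sweep also computes and broadcasts an inner product or a minimum. Waveshrink therefore takes one sweep, and a conjugate gradient step of Sardy et al. (2004) takes $O(1)$ sweeps. Proximal gradient and alternating direction iterations for (2.1) also take $O(1)$ sweeps, as do multigrid V-cycles with bounded stencils and boundedly many smoothing steps.

## 3. NUMBER OF SWEEPS

For a positive image $\bar s$ and signs $\sigma_p\in\{-1,0,1\}$, let $\mathcal C(\bar s,\sigma)$ be the class of count images with $\bar s_i/2\le s_i\le2\bar s_i$ for all $i$ and $\operatorname{sign}\hat\gamma_p=\sigma_p$ for all $p$.

**Proposition 1.** *Let the filter be non-Haar and assume (2.2). For $N\ge C$ and every $K\ge\max(\lambda^{-2},CN^3)$, there is a finite family of intensities with values in $[K/3,\,CNK]$ and with the following properties.*

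*(a) Suppose an algorithm uses at most $T$ sweeps and is accurate with probability at least $1/2$ on Poisson counts from each of these intensities. Then*
$$T\ge c\,N^{1/4}/\sqrt B.$$

*(b) One class $\mathcal C(\bar s,\sigma)$, with $\max_i\bar s_i\le CNK$, contains the counts with probability at least $0.99$ under each of these intensities.*

The proof is in Appendix B. It places no requirement on the algorithm when a count is zero. The condition $K\ge\lambda^{-2}$ admits $\lambda$ of order $(\log N/K)^{1/2}$, which is the size of a universal smoothing parameter at background intensity $K$.

By (b), the bound persists for an algorithm that already knows the active set and the approximate curvature of the likelihood. For such algorithms the exponent is exact.

**Proposition 2.** *Assume (2.2), let $0<\delta\le1$, and let $\mathcal C(\bar s,\sigma)$ be nonempty. Put $\Lambda=\log(N\max_i\bar s_i/\delta)$. There is an algorithm, depending on the class, that achieves $\|\tilde\mu-\hat\mu\|_s\le\delta$ on the whole class with $O(N^{1/4}\Lambda)$ sweeps and $B=O(\Lambda)$.*

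The proof is in Appendix C. Suppose $1/\lambda$ and the counts are bounded by suitable powers of $N$, and $B$ is a large multiple of $\log N$. The hardest class then needs between $N^{1/4}/\sqrt{\log N}$ and $N^{1/4}\log N$ sweeps, up to constants.

## 4. ARBITRARY ALGORITHMS

We now count operations on real numbers, including rounding, square roots and logarithms, at unit cost. For $A\in\{0,1\}^{m\times m}$, consider a system in $x\in\mathbb R^m$ whose $j$th row is prescribed to be one of
$$(Ax)_j=y_j,\qquad (Ax)_j\le y_j. \tag{4.1}$$

**Proposition 3.** *Let the filter be non-Haar, let $n\ge5mL$, and assume (2.2). Let $X\ge\max(1,\|y\|_\infty)$ and $0<\epsilon\le1$. In $O(N)$ operations one can construct positive integer counts, at most $\lambda^{-2}(NX/\epsilon)^C$, with the following property. If (4.1) has a solution with $\|x\|_\infty\le X$, then any accurate $\tilde\mu$ yields, in $O(m)$ operations, a vector satisfying every row of (4.1) to within $\epsilon$.*

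The proof is in Appendix D. The restriction to zeros and ones is harmless. Suppose the matrix has integer entries below $2^k$ in absolute value. Replace each variable by variables $x^{(l)},z^{(l)},\bar z^{(l)}$, for $0\le l<k$, subject to
$$x^{(l)}+z^{(l)}=0,\qquad x^{(l)}+\bar z^{(l)}=0,\qquad x^{(l+1)}+z^{(l)}+\bar z^{(l)}=0.$$
Then $x^{(l)}=-z^{(l)}=2^lx^{(0)}$, and binary expansion turns each original row into a sum of distinct variables. After padding, the dimension is $O(mk)$. The bound $X$ and the errors grow by factors $O(m2^k)$. A linear objective is handled by bisection on its value.

Hence an accurate solver of cost $N^\alpha$, with $\alpha\ge1$, would solve dense $m\times m$ linear programs at cost $m^{2\alpha}$. Both costs are up to polylogarithmic factors, and the entries, the solution and $1/\epsilon$ are polynomially bounded. To our knowledge no method of cost $m^{2+o(1)}$ is known; the fastest rely on fast matrix multiplication (Cohen, Lee, and Song 2021).

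The remaining cases are easy, as a consequence of a theorem of Dong, Lee, and Ye (2021).

**Proposition 4.** *Consider (2.1) for a signal of length $N$ with any filter, or for an image with the Haar filter. Assume (2.2) and $1\le s_i\le s_{\max}$. For $0<\delta\le1$, one can achieve $\|\tilde\mu-\hat\mu\|_s\le\delta$ in expected time $N\operatorname{polylog}(Ns_{\max}/\delta)$.*

Appendix E gives the deduction.

## 5. CONSTRUCTION OF THE IMAGES

The negative Poisson log-likelihood has curvature about $1/s_i$ at pixel $i$. Bright pixels therefore move easily, while dark pixels are nearly fixed. We use the bright pixels as variables and selected wavelets as constraints between them. This requires a nonnegative pattern of bright pixels that is orthogonal to the selected wavelets, and a way to disable all other wavelets.

### 5.1 A Chain Contained in Every Non-Haar Filter

Put $q=(h_0/h_{L-1})^2$. For a sequence $v$, define
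$$D_av=v_{a+1}-v_a,\qquad E_av=qv_e+v_o,$$
where $e$ and $o$ are the even and odd members of $\{a,a+1\}$.

**Lemma 1.** *For a non-Haar filter there are an even $\ell$ with $2\le\ell<L$ and, for $a\in\mathbb Z$, distinct sites $t_a$, even shifts $k_a$ and weights $\omega_a>0$, with $t_a,k_a\in[a\ell,a\ell+L)$, such that the following holds. The inner products of $\sum_b\omega_bv_b\delta_{t_b}$ with $g(\cdot-k_a)$ and $h(\cdot-k_a)$ are, respectively, nonzero multiples of*

- *$D_av$ and $E_av$ if $a$ is even;*
- *$E_av$ and $D_av$ if $a$ is odd.*

*The weights and the multiples depend only on the parity of $a$.*

*Proof.* Let $\ell$ be the largest even number with $h_\ell\ne0$ or $h_{L-1-\ell}\ne0$. It is positive because the filter is non-Haar. For both $h$ and $g$, the nonzero even taps lie in $[0,\ell]$ and the nonzero odd taps lie in $[L-1-\ell,L-1]$. Orthogonality at lag $\ell$ reduces to
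$$h_0h_\ell+h_{L-1-\ell}h_{L-1}=0.$$
With $r=h_0/h_{L-1}$, this gives $h_{L-1-\ell}=-rh_\ell\ne0$.

Take $k_a=a\ell$. Take $t_a=a\ell$ for even $a$, and $t_a=(a-1)\ell+L-1$ for odd $a$. The filters shifted by $k_a$ meet only the sites $t_a$ and $t_{a+1}$. Their values at the even and odd site, in that order, are nonzero multiples of the following pairs.

| | $h$ | $g$ |
|---|---|---|
| $a$ even | $(r,1)$ | $(1,-r)$ |
| $a$ odd | $(1,-r)$ | $(r,1)$ |

If $r>0$, give the even and odd sites the weights $1$ and $1/r$. If $r<0$, give them the weights $1$ and $-r$, and then shift the index $a$ by one. In both cases the table gives the assertion. ∎

### 5.2 Disabling the Other Wavelets

Let $w\ge0$ be an image with support $S$, whose nonzero entries lie between two positive constants. Let $Z$ be a set of finest-level wavelets orthogonal to $w$. For $p\in Z$, choose $\xi_p\in\{-1,0,1\}$. For $p\notin Z$, take $\xi_p=1$ if $\psi_p'w\ge0$ and $\xi_p=-1$ otherwise. Put
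$$\pi_p(z)=|z|-\xi_pz,\qquad d=\mathbf 1+\sum_p\lambda_p\xi_p\psi_p .$$
By (2.2), $1/2\le d_i\le3/2$. The condition $\pi_p(z)=0$ is the equation $z=0$ when $\xi_p=0$, and the inequality $\xi_pz\ge0$ otherwise.

Fix $H,R\ge1$, $U\ge\sqrt N$, and an image $u^0$ with $\|u^0\|\le U$. With a sufficiently large constant $C_0$, let
$$K\ge\max(\lambda^{-2},\,C_0^4NRH^2U^2),\qquad \tau=H\sqrt{KR}, \tag{5.1}$$
$$\mu^0=K(\mathbf 1+Rw)+\tau\Big(u^0+C_0U\sum_{p\notin Z}\xi_p\psi_p\Big),\qquad \theta_i=d_i\mu^0_i. \tag{5.2}$$
The sum in (5.2) keeps the unwanted coefficients away from zero, so their penalty is linear. The factor $d_i$ cancels that linear term.

Call $s$ *typical* if $\sum(s_i-\theta_i)^2/\theta_i\le20n$ along every row. Rounding $\theta$ gives typical counts. For Poisson counts with mean $\theta$, each term has mean $1$ and variance $2+1/\theta_i\le3$. By Chebyshev's inequality and a union bound over the rows, they are typical with probability at least $1-3/361>0.99$.

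Put $\bar\mu_i=s_i/d_i$, and define
$$\hat u=(\hat\mu-\mu^0)/\tau,\qquad \tilde u=(\tilde\mu-\mu^0)/\tau,\qquad \bar u=(\bar\mu-\mu^0)/\tau .$$
For $p\in Z$ we have $\hat\gamma_p=\tau\psi_p'(u^0+\hat u)$.

**Lemma 2.** *Let $s$ be typical.*

*(a) Both $\theta_i$ and $s_i$ are within one percent of $\bar s_i=d_iK(1+Rw_i)$. For any union of rows $\Omega$, $\|\bar u_\Omega\|\le C\sqrt{|\Omega|}/H$. If $\tilde\mu$ is accurate, then $\|\tilde u-\hat u\|\le C\sqrt N/H$.*

*Suppose further that some $u^*$ supported on $S$, with $\|u^*\|\le U$, satisfies $\pi_p(\psi_p'(u^0+u^*))=0$ for all $p\in Z$.*

*(b) For $p\notin Z$, $\xi_p\hat\gamma_p>0$.*

*(c) Let $\Omega$ be a union of rows such that each wavelet of $Z$ is supported in $\Omega$ or in its complement. Put $U_\Omega=\|u^*_\Omega\|+\sqrt{|\Omega|}/H$. Then*
$$\|\hat u_\Omega\|\le CU_\Omega,\qquad \|\hat u_{\Omega\setminus S}\|\le \frac{CU_\Omega}{\sqrt R},\qquad \pi_p(\psi_p'(u^0+\hat u))\le \frac{CHU_\Omega^2}{\sqrt R},$$
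*where the last bound is for $p\in Z$ supported in $\Omega$.*

The proof is in Appendix A.

## 6. CONCLUSION

Under (2.2) and with positive counts, the cost of the Poisson estimate depends on the dimension and on the wavelet. Signals and Haar images can be handled in nearly linear time. For images with any other compactly supported orthonormal wavelet, the problem contains linear programming, and no sweep algorithm with polylogarithmic word length always finishes in polylogarithmically many passes.

These are worst-case results at high counts and prescribed smoothing parameters. They do not address low counts or other estimators. Large contrast is unavoidable in such examples. If the ratio of the largest to the smallest count is $R$, the modified likelihood of Appendix C has condition number at most $9R$. The accelerated proximal gradient method (Nesterov 2013) then needs $O(\sqrt R)$ iterations, up to a logarithmic factor.

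At contrast $O(N)$, and without advance knowledge of the class $\mathcal C(\bar s,\sigma)$, this leaves a gap between $N^{1/4}$ and $N^{1/2}$ that we do not close.

# APPENDIXES

## A. PROOF OF LEMMA 2

The constants $C$ below do not depend on $C_0$. By (5.1), $\tau U\sqrt N\le K/C_0^2$. Hence $\mu^0$ differs from $K(\mathbf 1+Rw)$ by at most $3K/C_0$ at each pixel. The same holds for $\mu^*=\mu^0+\tau u^*$ when $u^*$ exists. Typicality gives
$$|s_i/\theta_i-1|\le(20n/\theta_i)^{1/2}\le C/C_0 .$$
For large $C_0$, the numbers $\mu^0_i$, $\mu^*_i$ and $\bar\mu_i$ are therefore within one percent of $K(1+Rw_i)$. So $s_i$ is of order $KR$ on $S$ and of order $K$ elsewhere. For any image $u$, it follows that
$$\|u\|\le \frac{C\|\tau u\|_s}{H},\qquad \|u_{S^c}\|\le\frac{C\|\tau u\|_s}{H\sqrt R},\qquad \|\tau u_S\|_s\le CH\|u_S\|. \tag{A.1}$$
Typicality also gives $\|\tau\bar u_\Omega\|_s^2\le C|\Omega|$. This proves (a).

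Write
$$F(\mu)=G(\mu)+\sum_p\lambda_p\pi_p(\psi_p'\mu),\qquad G(\mu)=\sum_i(d_i\mu_i-s_i\log\mu_i).$$
The $i$th term of $G$ is minimized at $\bar\mu_i$. Its second derivative lies in $[1/(9s_i),4/s_i]$ on the interval $[s_i/2,3s_i]$, which contains $\bar\mu_i$, $\hat\mu_i$ and $\mu_i^*$.

All the terms $\pi_p$ vanish at $\mu^*$. For $p\in Z$ this is the hypothesis, and for $p\notin Z$ we have $\xi_p\psi_p'\mu^*\ge\tau(C_0-2)U\ge0$. Thus $F(\hat\mu)\le F(\mu^*)$ gives, when $\Omega$ is the whole image,
$$\tfrac1{18}\|(\hat\mu-\bar\mu)_\Omega\|_s^2+\lambda\sum_{p\in Z,\ \operatorname{supp}\psi_p\subset\Omega}\pi_p(\hat\gamma_p)\le2\|(\mu^*-\bar\mu)_\Omega\|_s^2\le CH^2U_\Omega^2. \tag{A.2}$$
For the whole image $U_\Omega\le2U$, so (A.1) gives $\|\hat u\|\le CU$. For $p\notin Z$ we obtain $\xi_p\hat\gamma_p\ge\tau(C_0-1-C)U>0$, which is (b).

By (b), $F$ agrees near $\hat\mu$ with the convex function $G(\mu)+\lambda\sum_{p\in Z}\pi_p(\psi_p'\mu)$. Hence $\hat\mu$ minimizes this function too. For $\Omega$ as in (c), it is the sum of a function of $\mu_\Omega$ and a function of $\mu_{\Omega^c}$. Comparing $\hat\mu$ with $\mu^*$ in the first summand gives (A.2) for this $\Omega$.

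The first two bounds in (c) now follow from (A.1) and the bound on $\|\tau\bar u_\Omega\|_s$. The third follows on dividing (A.2) by $\lambda\tau\ge H\sqrt R$. ∎

## B. PROOF OF PROPOSITION 1

### B.1 The Intensities

Let $m=\lfloor n/L\rfloor$ and $M=4\lfloor n/(16L)\rfloor$. For $0\le k<m$, let $\Omega_k$ be the strip $kL\le i_2<(k+1)L$. Its *chain* consists of the pixels $(t_a,kL)$ for $0\le a<M$. Put $w=\omega_a$ at these pixels and $w=0$ elsewhere. On a given chain we use the coordinates $v_a=u(t_a,kL)/\omega_a$, and likewise $v^0,\hat v,\tilde v,\bar v$.

For $0\le a\le M-2$, put in $Z$ the wavelet
$$\psi_{k,a}(i)=f(i_1-k_a)\,g(i_2-kL),$$
where $f$ is the filter that gives $D_a$ in Lemma 1, and take its $\xi_p$ to be zero. This wavelet is supported in $\Omega_k$. Since $g_0\ne0$, we have $\psi_{k,a}'u_S=\kappa_aD_av$, where $\kappa_a\ne0$ depends only on the parity of $a$. In particular, $\psi_{k,a}$ is orthogonal to $w$.

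For $x\in\{0,1\}^m$, define $u^0$ on chain $k$ by $v^0_a=x_k$ for $a<M/4$, and let $u^0$ vanish elsewhere. Take $u^*=-u^0$, $U=C\sqrt N$ and $R=H^4N$. Here $H$ is a large constant, to be fixed at the end of Section B.2; until then, the constants do not depend on it.

Formula (5.2) gives one intensity for each $x$. Condition (5.1) becomes the stated condition on $K$, and Lemma 2(a) gives the stated range of values. The intensity depends on $x$ only on the first quarters of the chains.

### B.2 The Estimate Carries $x$ Along the Chains

Let $s$ be typical and fix a strip. Since $U_{\Omega_k}\le C\sqrt n$, Lemma 2 gives
$$\|\hat v\|\le C\sqrt n,\qquad \|\bar v\|\le C\sqrt n/H,\qquad \|\hat u_{\Omega_k\setminus S}\|\le C\sqrt{n/R}. \tag{B.1}$$
By Lemma 2(b), the conditions (2.3) become
$$d_i(\hat\mu_i-\bar\mu_i)/\hat\mu_i=-\lambda\sum_{p\in Z}\hat\xi_p\psi_p(i).$$
Multiply by $w_i$ and sum over the sites $0,\dots,b$ of the chain. The right side telescopes, giving
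$$\sum_{a\le b}\beta_a(\hat v_a-\bar v_a)=\begin{cases}\lambda\kappa_b\hat\xi_{k,b},&b\le M-2,\\0,&b=M-1,\end{cases} \tag{B.2}$$
where $\beta_a=\tau\omega_a^2d_i/\hat\mu_i$ for $i=(t_a,kL)$.

Each $\beta_a$ lies between two constant multiples of $\tau/(KR)=1/(Hn\sqrt K)$. By (B.1) and Cauchy–Schwarz,
$$|\hat\xi_{k,b}|\le \frac{C}{H\lambda\sqrt K}\le \frac CH<1$$
for large $H$. Therefore $\hat\gamma_p=0$ for all $p\in Z$. Together with Lemma 2(a) and (b), this places all typical counts in one class $\mathcal C(\bar s,\sigma)$ that does not depend on $x$. Part (b) of the proposition follows.

Put $V=v^0+\hat v$. The vanishing of these coefficients means that
$$\kappa_aD_aV=-\psi_{k,a}'\hat u_{\Omega_k\setminus S}.$$
Bessel's inequality and (B.1) give
$$\sum_a|D_aV|\le C\sqrt M\sqrt{n/R}\le C/H^2 .$$
So $V$ is constant along the chain to within $C/H^2$. The last case of (B.2) says that $\sum_a\beta_a(V_a-v_a^0-\bar v_a)=0$. Hence, for every $a$,
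$$V_a=\vartheta x_k+O(1/H),\qquad \vartheta=\frac{\sum_{b<M/4}\beta_b}{\sum_{b<M}\beta_b}\ge c_1>0 .$$
On the last quarter of the chain, $\hat v_a=V_a$.

Now let $\tilde\mu$ be accurate. By Lemma 2(a) and Markov's inequality, $\|\tilde v-\hat v\|^2\le Cn/H^2$ on all but $m/10$ chains. On such a chain, the mean of $\tilde v$ over the last quarter is $\vartheta x_k+O(1/H)$. Fix $H$ so large that the error is below $c_1/2$. Comparing these means with $c_1/2$ then recovers at least nine tenths of the bits of $x$.

This decoding uses only the outputs on the last quarters, where $\mu^0$ does not depend on $x$.

### B.3 The Information Crossing the Image

The first quarters lie in a vertical band. The last quarters are at circular distance greater than $W=cn$ from it. Condition on the shared random numbers and on the counts outside the band.

Call a node *far* if its corner is at distance greater than $\rho$ from the band. Initially $\rho=0$, and the states of all far nodes are known. We keep track of these states as follows, with $z=W/(8LT)$.

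- When a height with $2^j\le z$ is visited, increase $\rho$ by $2L\,2^j$. Every message to a node that remains far comes from a node that was far, so it can be computed.
- When a height with $2^j>z$ is visited, keep $\rho$ and record all messages sent to far nodes by the other nodes. Their senders lie within $2L\,2^j$ of the two edges of the far region. There are $O(n/2^j)$ such messages.

Over $T$ sweeps, $\rho$ increases by at most $8LTz=W$, so the last quarters remain far. The recorded links do not depend on the data. The number of recorded bits is
$$Q\le CTB\sum_{2^j>z}n/2^j\le CT^2B .$$
The decoded string is a function of these bits, so it takes at most $2^Q$ values.

Let $x$ be uniform on $\{0,1\}^m$. It is independent of the variables on which we conditioned. By Hoeffding's inequality, it lies within Hamming distance $m/10$ of a given string with probability at most $e^{-0.32m}$. The counts are typical and the output is accurate with probability at least $0.49$. Thus $0.49\le2^Qe^{-0.32m}$, and $T^2B\ge c\sqrt N$ for large $N$. ∎

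## C. PROOF OF PROPOSITION 2

### C.1 Reduction to a Fixed Projection

Put $d=\mathbf 1+\sum_p\lambda_p\sigma_p\psi_p$. Let $f_i(\mu)=d_i\mu-s_i\log\mu$ on $[2s_i/3,2s_i]$. Extend it to $\mathbb R$ by its second-order Taylor polynomials at the endpoints, so that $1/(4s_i)\le f_i''\le9/(4s_i)$ everywhere.

In the variables $z_i=\mu_i/\sqrt{\bar s_i}$, the function $f=\sum_if_i$ has a diagonal Hessian with entries in $[1/8,9/2]$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of
$$\mathcal W=\operatorname{span}\{\operatorname{diag}(\bar s)^{1/2}\psi_p:\sigma_p=0\}.$$
This matrix depends only on the class. We have $\Pi\hat z=\hat z$, and (2.3) gives $\nabla f(\hat z)\in\mathcal W$. Hence $\hat z$ is the fixed point of
$$z\mapsto\Pi\big(z-\tfrac29\nabla f(z)\big),$$
which is a contraction with factor $35/36$. Since $\|\hat z\|^2\le8\sum_is_i$, it suffices to perform $O(\Lambda)$ iterations from $z=0$. The gradient is computed at the pixels. It remains to apply $\Pi$ in $O(N^{1/4})$ sweeps.

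### C.2 A Recursion for the Projection

Let $I$ be a dyadic square of side $2^j$. At scale $2^k$, only $O(2^{j-k}+1)$ wavelets meet both $I$ and $I^c$. Their total number is at most $r_j=C(2^j+J)$.

The projection on $\mathcal W$ is thus the sum of a projection supported in $I$, one supported in $I^c$, and one of rank at most $r_j$. So the block $\Pi_{I,I^c}$ has rank at most $r_j$. We use the standard hierarchically semiseparable recursion for such matrices (Chandrasekaran, Gu, and Pals 2006).

Let the columns of $V_I$ be an orthonormal basis of the range of $\Pi_{I,I^c}$, except that $V_I=1$ for a single pixel. Let $I_1,\dots,I_4$ be the children of $I$. Since $I^c\subset I_k^c$, the rows of $V_I$ indexed by $I_k$ have the form $V_{I_k}P_k$, with $\|P_k\|\le1$.

For a vector $x$, put $\alpha_I=V_I'x_I$ and $\beta_I=V_I'\Pi_{I,I^c}x_{I^c}$, where the subscripts on $x$ now denote subvectors. By symmetry of $\Pi$, we have $\Pi_{I_k,I_l}=\Pi_{I_k,I_l}V_{I_l}V_{I_l}'$ for $k\ne l$. Therefore
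$$\alpha_I=\sum_kP_k'\alpha_{I_k},\qquad \beta_{I_k}=P_k\beta_I+\sum_{l\ne k}V_{I_k}'\Pi_{I_k,I_l}V_{I_l}\,\alpha_{I_l}. \tag{C.1}$$
The $\alpha_I$ are computed upward. The $\beta_I$ are then computed downward, starting from the empty vector at the root. Finally, $(\Pi x)_i=\Pi_{ii}x_i+\beta_{\{i\}}$.

### C.3 Implementation by Sweeps

Assign to $I$ the $\nu\times\nu$ array of its subsquares of height $\lceil j/2\rceil$, where $\nu=2^{\lfloor j/2\rfloor}$. Store its vectors along the bottom row of this array, with $O(r_j/\nu)$ entries per node.

Each step of (C.1) multiplies by a known matrix with $O(r_j)$ rows and columns. Divide this matrix into $\nu\times\nu$ blocks, one per node, and proceed as follows.

1. Send the input entries up the columns.
2. Multiply by the block at each node.
3. Sum along each row toward its diagonal node.
4. Send the results down the columns.

With pipelining, this takes $O(\nu+r_j/\nu)$ sweeps. A child's array is at the same height or one lower. Its vectors reach the bottom row of $I$ by passing to the parent nodes if necessary and then moving down the columns. This transfer and its reverse also take $O(\nu+r_j/\nu)$ sweeps.

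Squares of equal side work in parallel on disjoint nodes. The total is
$$\sum_{j\le J}O\big(2^{j/2}+J2^{-j/2}\big)=O(N^{1/4})$$
sweeps.

There are $2J$ linear stages, each of bounded norm, and $N^{O(1)}$ messages. Messages are therefore bounded by $N^{O(1)}\|x\|$, and rounding errors are amplified by at most $N^{O(1)}$. The contraction amplifies the error of one iteration by at most $36$ in total. Fixed-point messages of $O(\Lambda)$ bits suffice. ∎

## D. PROOF OF PROPOSITION 3

Let $S$ consist of the pixels $(t_a,t_b)$ with $0\le a\le2m-1$ and $0\le b\le2m$, and put $w=\omega_a\omega_b$ there. For $u$ supported on $S$, write $v_{ab}=u(t_a,t_b)/(\omega_a\omega_b)$, with $v_{ab}=0$ outside these ranges. Put $\Delta_{ab}=v_{a+1,b}-v_{ab}$.

By Lemma 1, a finest-level wavelet at shift $(k_a,k_b)$ acts on $v$ as a nonzero multiple of $D_a$ or $E_a$ in the first index, composed with $D_b$ or $E_b$ in the second. If the first filter is $g$, both choices are available in the second index. Let $Z$ consist of the wavelets in Table 1, where $1\le j,k\le m$. Because $n\ge5mL$, they are distinct and periodization creates no further overlaps.

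*Table 1. Wavelets in $Z$ and the relations they impose*

| $a$ | $b$ | Filters | Relation |
|---|---|---|---|
| $2k-2$ | $2j-2$ and $2j-1$, if $A_{jk}=0$ | $g$, and the one giving $D_b$ | $D_b\Delta_{a\cdot}=0$ |
| $2k-2$ | $2j-2$ and $2j-1$, if $A_{jk}=1$ | $g$, and the one giving $E_b$ | $E_b\Delta_{a\cdot}=0$ |
| $1,3,\dots,2m-3$ | $0,2,\dots,2m$ | $(h,g)$ | $\Delta_{a,b+1}-\Delta_{ab}=0$ |
| $1,3,\dots,2m-3$ | $-1,1,\dots,2m-1$ | $(h,g)$ | $q\Delta_{a,b+1}+\Delta_{ab}=0$ |
| $-1$ | $2j-2$ | $(g,g)$ | $v_{0,2j-2}-v_{0,2j-1}=0$ |
| $2m-1$ | $2j-2$ | $(g,g)$ | $v_{2m-1,2j-2}-v_{2m-1,2j-1}$ equals, or is at most, $(1+q)y_j$ |

Every left side vanishes when $v=1$ on the grid, so $Z$ is orthogonal to $w$.

Let $\psi_{p_j}$ be the wavelets of the last line, and let $\kappa\ne0$ be the factor by which they multiply its left side. Put
$$u^0=-\kappa(1+q)\sum_jy_j\psi_{p_j}.$$
Take $\xi_{p_j}=-\operatorname{sign}\kappa$ if row $j$ of (4.1) is an inequality, and take $\xi_p=0$ for all other $p\in Z$. The relations of Table 1 are then exactly $\pi_p(\psi_p'(u^0+u))=0$ for $p\in Z$.

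Given a solution $x$ of (4.1) with $\|x\|_\infty\le X$, set $v_{0b}=0$, set $\Delta_{ab}=0$ for $a=1,3,\dots,2m-3$, and set
$$\Delta_{2k-2,b}=x_k\quad(b\text{ even}),\qquad \Delta_{2k-2,2j-1}=x_k-(1+q)A_{jk}x_k. \tag{D.1}$$
The first five lines of the table hold. By telescoping, the left side of the last line equals
$$v_{0,2j-2}-v_{0,2j-1}+\sum_{a=0}^{2m-2}(\Delta_{a,2j-2}-\Delta_{a,2j-1})=(1+q)(Ax)_j. \tag{D.2}$$
This gives an image $u^*$ as required in Lemma 2, with $\|u^*\|\le Cm^2X$.

Conversely, suppose $u$ is supported on $S$ and $\pi_p(\psi_p'(u^0+u))\le\eta$ for all $p\in Z$. Every relation of the table then holds to within $C\eta$. Define $x_k=\Delta_{2k-2,0}$.

- For even $a$, $\Delta_{ab}$ changes by $O(\eta)$ between consecutive even values of $b$. So (D.1) holds to within $O(m\eta)$.
- For odd $a$, solve the recursion upward from $\Delta_{a,-1}=0$ if $q\ge1$, and downward from $\Delta_{a,2m+1}=0$ if $q<1$. Each multiplier has modulus at most one, so $\Delta_{ab}=O(m\eta)$.

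Thus (D.2) holds to within $O(m^2\eta)$, and $x$ satisfies (4.1) to within $Cm^2\eta$.

Now apply Section 5.2 with $U=CNX$, $R=H^4U^4$, the least $K$ allowed by (5.1), and $s$ equal to $\theta$ rounded. Let $\tilde\mu$ be accurate. Since $\pi_p$ is 2-Lipschitz, Lemma 2 with $\Omega$ the whole image gives
$$\pi_p(\psi_p'(u^0+\tilde u_S))\le C\Big(\frac{HU^2}{\sqrt R}+\frac U{\sqrt R}+\frac{\sqrt N}H\Big)\le \frac{C\sqrt N}H,\qquad p\in Z .$$
The vector $x$ read from $\tilde u_S$ therefore satisfies (4.1) to within $CN^{3/2}/H$. Choose $H$ to be a large multiple of $N^{3/2}/\epsilon$.

The counts are at most $CKR$. This has the stated form, since (2.2) bounds $\lambda$ by a constant. Computing the signs $\xi_p$ and the images $d$ and $\mu^0$ takes a bounded number of wavelet transforms, hence $O(N)$ operations. Reading $x$ uses $2m$ pixels. ∎

## E. PROOF OF PROPOSITION 4

We use Theorem 1.3 of Dong, Lee, and Ye (2021). It concerns the minimization of $\mathbf c'\mathbf x$ in $P$ variables, subject to a system $\mathbf A\mathbf x=\mathbf b$ of full row rank and to $\mathbf x\in\prod_l\mathcal K_l$. Its hypotheses are the following.

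- The convex sets $\mathcal K_l$ have bounded dimension and constant-time membership tests.
- Their product has diameter $D$ and contains a ball of radius $r$ about a feasible point. A center of a ball of radius $r$ in each $\mathcal K_l$ is given.
- A tree decomposition of width $k$ is given for the graph that joins two equations whenever they involve a common block.

The conclusion is that, for $0<\varepsilon\le1/2$, a feasible point within $\varepsilon\|\mathbf c\|D$ of the optimal value is found in expected time $\widetilde O\big(Pk^2\log(D/r)\log(D/(r\varepsilon))\big)$.

With $W=CNs_{\max}^2$, take the planar blocks
$$\{s_i/2\le\mu_i\le3s_i,\ \ \mu_i-s_i\log\mu_i\le z_i\le W\},\qquad \{|\gamma_p|\le\zeta_p\le W\}.$$
Take the equations $\gamma_p=\psi_p'\mu$ and the objective $\sum_iz_i+\sum_p\lambda_p\zeta_p$. By (2.3), the optimal value is $F(\hat\mu)$. The feasible point with $\mu=s$ and $z_i=\zeta_p=W/2$ allows $r=1/2$. Both $D$ and $\|\mathbf c\|$ are polynomial in $Ns_{\max}$, because (2.2) gives $\lambda_p\le\sqrt N/2$.

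Two equations are joined when their wavelets overlap. For a signal, use a path with one bag per sample. The bag contains the wavelets whose supporting interval covers that sample or wraps around the boundary. For a Haar image, use the tree of dyadic squares, with each bag containing the wavelets of the square and of its ancestors. In both cases $k=O(\log N)$.

Finally, $F(\mu)-F(\hat\mu)\ge\|\mu-\hat\mu\|_s^2/18$ on the box $\prod_i[s_i/2,3s_i]$. An objective error of $\delta^2/18$ therefore suffices. ∎
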